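\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathpazo}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\vl}{\underline{v}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\Hl}{\underline{H}}

\title{Screening with Absentmindedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who forgets rejections cannot answer them with price cuts. I ask whether this protects her from the Coase conjecture. Two absentminded parties bargain over a price, and the uninformed seller makes the offers. The buyer's value has an arbitrary bounded distribution. The seller's cost may depend continuously on that value, provided gains from trade are positive. With an infinite horizon, the multiselves equilibrium is unique, and I compute it from the concave majorant of static profit. With or without a deadline, the Coase conjecture holds in every equilibrium: as the discounted number of periods grows, all offers converge to the lowest value and trade becomes efficient. This requires neither a gap nor private values. If expected cost exceeds the lowest value, then with enough patience and a long enough horizon the seller loses money in every equilibrium, although she could guarantee herself zero.
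\end{abstract}

\newpage

\begin{quote}
\itshape Lord, keep my memory green.

\hfill --- {\normalfont Charles Dickens, \textit{The Haunted Man and the Ghost's Bargain}}
\end{quote}

\section{Introduction}

The usual explanation of the Coase conjecture relies on the seller's memory. Her offer is refused, she infers that the buyer's value is low, and she asks for less. The buyer foresees this and waits. A seller who did not know that she had been refused could not behave in this way. Her hundredth offer would have the same distribution as her first, and it is tempting to conclude that she could hold out for the monopoly price.

\citet{wittbrodt} gives this conjecture some support. He studies bargainers who are \textit{absentminded}, meaning that they cannot tell one period of a negotiation from another. In his model absentmindedness acts like commitment to a stationary rule, confers bargaining power, and produces delay. Payoffs there are common knowledge, however, so the proposer has nothing to learn about the respondent. This paper asks what happens when she does. Can an absentminded proposer screen?

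I give the respondent a private value for an object and let the proposer name prices. Her cost may depend on his value, which allows for a lemons problem. The solution concept is Wittbrodt's multiselves equilibrium. In the baseline model neither party tracks the date. When the horizon is infinite and values have no atoms, it makes no difference whether the respondent does.

Forgetting does not remove the inference behind the Coase conjecture. The proposer always knows that she has been asked for an offer, and respondents who wait longer ask more often. Her belief is therefore tilted toward low values from the first period on. Equilibrium limits the size of this tilt, and so limits how long any type can wait. Discounted to the start of the game, the expected number of offers made to types above any positive value has a bound that depends on neither the discount factor nor the deadline.

There are three main results. First, with an infinite horizon the equilibrium is unique for every distribution of values (Theorem \ref{T:char}). The proposer draws her price from a fixed lottery, which screens because low types must wait for a low draw. The lottery is determined by the concave majorant of static profit, and has a closed form under private values.

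Second, the Coase conjecture holds in every equilibrium as the discount factor tends to one and the number of periods tends to infinity, at any relative rates (Theorem \ref{T:coase}). Under perfect recall the conjecture has three well-known exceptions: reputational equilibria when there is no gap between cost and the lowest value, deadlines, and interdependent values. All three disappear. Under private values I also find the exact asymptotic rate at which the worst-case deadweight loss vanishes. With uniform values and an infinite horizon, absentmindedness asymptotically doubles profit relative to the standard stationary equilibrium, and reduces deadweight loss from order $\sqrt{1-\delta}$ to order $(1-\delta)\log\frac{1}{1-\delta}$.

Third, the reading of absentmindedness as an ex-ante choice of a stationary rule depends on the information structure (Theorem \ref{T:exante}). It is valid under private values and an infinite horizon. It fails when expected cost exceeds the lowest value and the discounted number of periods is large. Trade is then nearly efficient in spite of the lemons problem, and the proposer's expected profit is negative. She sells at a loss today because she expects that she would otherwise sell at a larger loss tomorrow.

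\subsection*{Related Literature}

The closest paper is \citet{wittbrodt}. His supplement treats an absentminded proposer, two absentminded players, and side payments, each with two periods and complete information about payoffs. I combine these ingredients with private information and an arbitrary horizon. The equilibrium concept comes from \citet{pr} and \citet{ahp}, and \citet{lms} extend it to finite games. It is known that multiselves equilibria satisfy the first-order conditions of the planning problem and can be poor plans, and that equilibria in optimal plans may fail to exist \citep{wichardt,tewolde}. Theorem \ref{T:exante} finds these phenomena in a standard trading problem, where they arise even when the multiselves equilibrium is unique. \citet{schlegelsun} present an example, which they credit to Wei Dai, in which forgetting restores monopoly profit. There the good is perishable and the customer returns whether or not he bought, so his presence is uninformative.

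The perfect-recall benchmark is the literature following \citet{coase}, in particular \citet{st}, \citet{flt}, and \citet{gsw}. The three exceptions mentioned above are studied by \citet{ad}, \citet{fs}, and \citet{dl}, respectively. In the last of these the roles of buyer and seller are reversed.

The idea that meeting a trader is news about his type is familiar from search markets in which histories are hidden \citep{zhu,lw,kim}. Here a single proposer makes every offer and collects the proceeds of her own future offers. Concavification as a means of ironing goes back to \citet{myerson}. Under private values and an infinite horizon, the proposer's belief makes her indifferent among a set of static prices, like the distributions in \citet{bbm} and \citet{rs}. Those distributions are designed, whereas this one is generated by equilibrium waiting times.

\section{Model}

A proposer (she) sells one object to a respondent (he). The respondent privately knows his value $v$, which has distribution $G$ on $(0,1]$. Atoms are allowed. Let $\vl=\min\supp G\geq0$ and $D(k)=\Pr(v\geq k)$. Selling to type $v$ costs the proposer $c(v)$.

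I assume throughout that $c$ is continuous on $[0,1]$ and that $0\leq c(v)<v$ for $v>0$. Write $w(v)=v-c(v)$ for the gains from trade. I say that values are \textit{private} if $c\equiv0$. The static profit from a price $k\geq 0$ is
\[
\pi(k)=\int_{[k,1]}(k-c(v))\,dG(v).
\]
This function is upper semicontinuous, and it is positive just below the top of the support. Let $\pi^*>0$ be its maximum and let $k^*>0$ be its lowest maximizer, the \textit{monopoly price}.

In each period $t=1,\dots,T$, where $2\leq T\leq\infty$, the proposer offers a price $p\in[0,1]$. Acceptance ends the game with payoffs $\delta^{t-1}(p-c(v))$ and $\delta^{t-1}(v-p)$, where $0<\delta<1$. Without agreement both payoffs are zero. Let $\tau$ be the date of agreement, with $\tau=\infty$ if there is none. The discounted number of periods is
\[
\Lambda=\sum_{t=1}^T\delta^{t-1}.
\]
Thus $\Lambda\to\infty$ exactly when $\delta\to1$ and $T\to\infty$.

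Both parties are absentminded, although the respondent always knows $v$. A proposer strategy is a distribution $F$ on $[0,1]$, from which an offer is drawn independently in each period. A respondent strategy is a measurable acceptance probability $q(v,p)$. It is convenient to specify $q$ for all $v\geq0$. Lemma \ref{L:resp} shows that types outside the support can always be assigned optimal behavior, so this is no restriction. Type $v$'s acceptance probability and expected payment per period are
\[
a(v)=\int q(v,p)\,dF(p),\qquad s(v)=\int p\,q(v,p)\,dF(p).
\]
Suppressing the argument $v$, the values from period $t$ onward are
\[
U^R_t=(va-s)\sum_{j=t}^T\big(\delta(1-a)\big)^{j-t},\qquad
U^P_t=(s-ca)\sum_{j=t}^T\big(\delta(1-a)\big)^{j-t}.
\]

Type $v$ reaches period $t$ with probability $(1-a(v))^{t-1}$. A player weights each date and type by the probability of reaching it, and evaluates payoffs in period-one units.\footnote{This is the convention in the main text of \citet{wittbrodt}; his Appendices B and C omit the discount weights. If $1-\delta$ is read as a probability of breakdown, the weights are simply the frequencies with which the nodes are reached.} Since the proposer does not know the date, I assume that no offer, on or off the path, changes the respondent's belief about it.

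\begin{defn}[MBE]
A pair $(F,q)$ is a Multiselves Bargaining Equilibrium (MBE) if
\begin{enumerate}
\item[(i)] for every $v$ and $p$, $q(v,p)$ solves
\[
\max_{x\in[0,1]}\ \sum_{t=1}^T\big(\delta(1-a(v))\big)^{t-1}\Big[x(v-p)+(1-x)\delta U^R_{t+1}(v)\Big];
\]
\item[(ii)] $F$-almost every offer solves
\[
\max_{p\in[0,1]}\int\sum_{t=1}^T\big(\delta(1-a(v))\big)^{t-1}\Big[q(v,p)(p-c(v))+(1-q(v,p))\delta U^P_{t+1}(v)\Big]dG(v).
\]
\end{enumerate}
\end{defn}

In both conditions a player changes only the current action. The conditions can be written more compactly. For $a\in[0,1]$ define
\[
N(a)=\sum_{t=1}^T\big(\delta(1-a)\big)^{t-1},\qquad \theta(a)=-\frac{N'(a)}{N(a)},\qquad Y(a)=1-a\theta(a).
\]
Put $n(v)=N(a(v))$ and $y(v)=Y(a(v))$. Then $n(v)\in[1,\Lambda]$ is the expected discounted number of offers that type $v$ receives. Exchanging the order of summation shows that the weighted averages of $\delta U^R_{t+1}$ and $\delta U^P_{t+1}$ over dates are $\theta(a)(va-s)$ and $\theta(a)(s-ca)$. The respondent's \textit{reservation price} and the proposer's \textit{opportunity cost} of selling to him are therefore
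\begin{equation}\label{E:rb}
r(v)=y(v)v+\theta(a(v))s(v),\qquad b(v)=y(v)c(v)+\theta(a(v))s(v).
\end{equation}
Condition (i) says that type $v$ accepts prices below $r(v)$ and rejects prices above it. Condition (ii) says that $F$-almost every offer maximizes
\begin{equation}\label{E:H}
H(p)=\int n(v)\,q(v,p)\,(p-b(v))\,dG(v).
\end{equation}

\section{Analysis}

Start with $T=\infty$, where $y=(1-\delta)n$. The proposer's belief about the respondent is proportional to $n\,dG$. Demand and static profit under this unnormalized belief are
\[
M(k)=\int_{[k,1]}n\,dG,\qquad R(k)=\int_{[k,1]}(k-c(v))\,n(v)\,dG(v).
\]
Suppose for the moment that $G$ has a density $g$. The envelope theorem gives $r'=y$, and Equation \eqref{E:rb} gives $r-b=wy$. If the proposer offers the reservation price of type $k$, then
\begin{equation}\label{E:static}
\frac{d}{dk}H(r(k))=y(k)\big[M(k)-w(k)n(k)g(k)\big]=y(k)R'(k).
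\end{equation}
The prospect of future offers scales down the benefit and the cost of a higher cutoff by the same factor. The proposer therefore chooses her cutoff as a static monopolist holding her belief would.

This explains why she cannot simply repeat the monopoly price. Let values be private and let $g$ be continuous and positive. If she always offers $p\in(0,1)$, types above $p$ have weight $1$ and types below have weight $\Lambda$. A small increase is unprofitable only if $D(p)\leq pg(p)$. A small cut is unprofitable only if $D(p)\geq\Lambda pg(p)$. These conditions are incompatible, so she must randomize.

The equilibrium weights make her indifferent among all the cutoffs that she uses. Let $\hat\pi$ be the least concave majorant of $\pi$ on $[0,k^*]$, let $\hat\pi'$ be its right derivative, and define
\[
m(v)=1-G(v)-\hat\pi'(v),\qquad 0<v<k^*.
\]

\begin{thm}[Equilibrium Characterization]\label{T:char}
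Let $T=\infty$. There is exactly one measurable function $n:(0,\infty)\to[1,\Lambda]$ such that $n(v)=1$ for $v\geq k^*$ and
\begin{equation}\label{E:char}
\frac1{n(v)}=\max\left\{1-\delta,\ \frac{m(v)}{\int_{(v,1]}n\,dG}\right\}\qquad\text{for }0<v<k^*.
\end{equation}
An MBE exists. In every MBE, $N(a(v))$ equals this function for $G$-almost every $v$, and the reservation prices and offer distribution are given by
\begin{equation}\label{E:rF}
r(v)=(1-\delta)\int_0^v n(x)\,dx,\qquad F(r(v))=\frac1\delta\left(\frac1{n(v)}-(1-\delta)\right),\qquad v>0.
\end{equation}
\end{thm}

Equilibrium is thus unique up to tie-breaking on events of probability zero. Equation \eqref{E:char} is solved downward from the monopoly price, and in the leading cases the solution is explicit.

\begin{cor}\label{C:closed}
Let $T=\infty$.
\begin{enumerate}
\item[(i)] If values are private, then for any $G$ and $0<v<k^*$,
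\[
\frac1{n(v)}=\max\left\{1-\delta,\ \frac{\hat\pi(v)-v\hat\pi'(v)}{\pi^*}\right\}.
\]
\item[(ii)] If $G$ has a density $g$ that is continuous and positive on $(0,1)$, and $\pi$ is concave on $[0,k^*]$, then for $0<v<k^*$,
\[
n(v)=\min\left\{\frac1{1-\delta},\ \frac{D(k^*)}{w(v)g(v)}\exp\int_v^{k^*}\frac{dx}{w(x)}\right\}.
\]
\item[(iii)] If values are private, $\vl>0$, and $\liminf_{k\downarrow\vl}\Pr(v<k)/(k-\vl)>0$, then $E[\tau]\to\pi^*/\vl$ as $\delta\to1$.
\end{enumerate}
\end{cor}

In part (iii), the expected length of the negotiation is the ratio of monopoly profit to the profit from conceding at once. \citet[Corollary 2]{wittbrodt} obtains a ratio of the same kind in his two-action game.

With a deadline, Equation \eqref{E:static} need not hold. It survives as an inequality, however, and the inequality is enough to bound delay. For $0<k\leq1$, let $w_k=\min_{[k,1]}w>0$.

\begin{thm}[The Coase Conjecture at Every Horizon]\label{T:coase}
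Let $2\leq T\leq\infty$. An MBE exists, and the following hold.
\begin{enumerate}
\item[(i)] In every MBE, for $G$-almost every $v$, $a(v)=1$ if and only if $v\geq k^*$.
\item[(ii)] In every MBE and for every $k\in(0,1]$, $R(k)\leq\pi^*$ and $M(k)\leq\exp(1/w_k)$. If values are private, $M(k)\leq\pi^*/k$.
\item[(iii)] Fix $G$ and $c$. Along any sequence of parameters $(\delta,T)$ with $\Lambda\to\infty$, and any associated sequence of MBE, the lowest and highest offers converge to $\vl$, $E[\delta^{\tau-1}]\to1$, and the proposer's expected profit converges to $\vl-E[c(v)]$.
\end{enumerate}
\end{thm}

By part (i), the types who are sure to buy at once are exactly those whom a static monopolist would serve, whatever the discount factor and the deadline. Part (iii) says that they nevertheless pay only about $\vl$. It applies even if $\delta^T\to1$. A proposer with perfect recall, facing a respondent with perfect recall, could then secure nearly $\pi^*$ by stalling until the last period.

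Under private values the efficiency result is uniform over distributions. Define the deadweight loss as $E[w(v)(1-\delta^{\tau-1})]$.

\begin{cor}\label{C:loss}
Let values be private. For any $G$ and $2\leq T\leq\infty$, the deadweight loss in every MBE is at most
\[
\frac{\pi^*}{\Lambda-1}\log\frac{\Lambda k^*}{\pi^*},
\]
which is at most $(\log\Lambda)/(\Lambda-1)$ when $\Lambda\geq e$. For $T=\infty$, the supremum of the loss over $G$ is asymptotic to $(1-\delta)\log\frac1{1-\delta}$ as $\delta\to1$.
\end{cor}

\subsection{Ex-Ante Equilibrium}

Suppose now that the proposer chooses her offer distribution once, before the game and unobserved by the respondent. Against $q$, a distribution $\tilde F$ earns
\[
\Pi(\tilde F)=\int N(\tilde a(v))\big(\tilde s(v)-c(v)\tilde a(v)\big)\,dG(v),
\]
where $\tilde a$ and $\tilde s$ are computed from $(\tilde F,q)$.

\begin{defn}[Ex-Ante Equilibrium]
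A pair $(F,q)$ is an ex-ante equilibrium if it satisfies condition (i) of MBE and $F$ maximizes $\Pi$.
\end{defn}

By Lemma \ref{L:resp}, condition (i) already makes $q$ an optimal stationary plan for the respondent. \citet[Theorem 2]{wittbrodt} gives an equivalence between the two concepts in his baseline game. With private information the answer depends on adverse selection.

\begin{thm}[Equivalence and Its Failure]\label{T:exante}
Every ex-ante equilibrium is an MBE. Moreover:
\begin{enumerate}
\item[(i)] If values are private and $T=\infty$, every MBE is an ex-ante equilibrium.
\item[(ii)] If $E[c(v)]>\vl$, there is a $\Lambda_0$, depending only on $G$ and $c$, such that whenever $\Lambda\geq\Lambda_0$ the proposer's expected profit is strictly negative in every MBE, and no ex-ante equilibrium exists.
\end{enumerate}
\end{thm}

Part (i) holds because the planning problem is concave in $\log(1-\delta+\delta\tilde F)$. This is the change of variables used in geometric programming \citep{dpz}. The condition in part (ii) is the one under which \citet{dl} find that delay persists with perfect recall. An absentminded proposer cannot sustain that delay. If low types waited a long time, she would be nearly sure that she was facing one, and she would make an offer that he accepts.

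\subsection{Interpretation and Application}

The proposer can be read as a firm whose sales agents all maximize the firm's profit but do not recognize a returning customer. By Theorem \ref{T:exante}(i), under private values and an infinite horizon a manager could not gain by privately issuing them a different pricing rule. The first example compares such a firm with one that keeps records.

\begin{ex}[The Value of Memory]\label{ex:power}
Let $T=\infty$, $c\equiv0$, and $G(v)=v^\alpha$ with $\alpha>0$. Write $\epsilon=1-\delta$. Then $k^*=(\alpha+1)^{-1/\alpha}$ and $n(v)=\min\{1/\epsilon,(k^*/v)^{\alpha+1}\}$ for $v<k^*$. The table gives leading terms as $\epsilon\to0$. The benchmark is the stationary equilibrium of \citet{st}, and the calculations are in the Appendix.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{l|cc}
&\text{Absentminded}&\text{Perfect recall}\\\hline
\text{Profit}&\dfrac{\alpha+1}{\alpha}\,k^*\,\epsilon^{1/(\alpha+1)}&\alpha\sqrt{\dfrac{\epsilon}{2(\alpha+1)}}\\
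\text{Deadweight loss}&\dfrac{\pi^*}{\alpha+1}\,\epsilon\log\dfrac1\epsilon&\alpha\sqrt{\dfrac{\epsilon}{2(\alpha+1)^3}}
\end{array}
\]
For every $\alpha$, forgetting improves efficiency when the parties are patient. The ratio of absentminded to perfect-recall profit tends to zero if $\alpha<1$, to two if $\alpha=1$, and to infinity if $\alpha>1$. Forgetting helps the proposer when low types are scarce, since they must then wait a long time before they dominate her belief.
\end{ex}

\begin{ex}[Selling at a Loss]
Let $T=\infty$ and $\delta=0.99$. With probability $0.1$ the value is $1/2$ and the cost is $0$. With probability $0.9$ the value is $1$ and the cost is $0.9$. Here $k^*=1$, and Equation \eqref{E:char} gives $n=9$ on $[1/2,1)$. The proposer offers $0.5$ with probability about $0.102$ and $0.545$ otherwise. Her expected profit is about $-0.28$.

Only the high type accepts $0.545$, so that offer loses $0.355$ whenever it is accepted. But if she made an unacceptable offer, the high type would buy in the next period at an expected price near $0.540$, for a discounted loss of $0.356$. She is also willing to offer $0.5$, because she regards the two types as equally likely whenever she is asked for a price.
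\end{ex}

\section{Extensions}

\subsection{A Respondent with Perfect Recall}

With an infinite horizon, the respondent gains nothing from memory. Let him condition on the whole history, and replace condition (i) by sequential rationality. In condition (ii), let the proposer weight each history by its discounted probability.

\begin{prop}\label{P:recall}
Let $T=\infty$ and give the respondent perfect recall. The MBE of Theorem \ref{T:char} remains an equilibrium. If $G$ has no atoms, or if the respondent accepts whenever indifferent, every equilibrium has the offer distribution and reservation prices in Equation \eqref{E:rF}.
\end{prop}

Under either condition, the infinite-horizon results are due to the proposer's absentmindedness alone. With a finite horizon, a respondent who knows the date has reservation prices that change over time. My arguments do not cover that case.

\subsection{Distant Deadlines}

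I do not prove uniqueness for finite $T$. All equilibria are close to one another, however, when the deadline is distant.

\begin{prop}\label{P:long}
Fix $\delta$, and for each finite $T$ let $F_T$ be the offer distribution in some MBE. As $T\to\infty$, $F_T$ converges weakly to the distribution in Equation \eqref{E:rF}.
\end{prop}

\section{Conclusion}

An absentminded proposer cannot cut her price over time, but she still learns from the fact that bargaining has not ended. Against a privately informed respondent who is also absentminded, this inference yields the Coase conjecture in every equilibrium, including environments where perfect recall would overturn it. Absentmindedness can create delay when payoffs are common knowledge. Here it removes costly delay in the patient, long-horizon limit, even when that delay is what protects the proposer from a loss.

\appendix
\section*{Appendix}

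Write $L=1/N$ and $X(a)=aN(a)$, so that $X(a(v))=E[\delta^{\tau-1}\mid v]$. Then $\theta=L'/L$ and $Y=(L-aL')/L=1-L'X$.

\begin{lem}\label{L:N}
On $[0,1]$, $L$ is increasing and convex, $X$ is strictly increasing, and $Y$ is nonincreasing with $Y(0)=1$ and $Y(1)=1-\delta$. Moreover,
\begin{equation}\label{E:ineq}
Y\leq\frac N\Lambda,\qquad 1-X\leq\frac{N-1}{\Lambda-1}.
\end{equation}
If $T=\infty$, then $L(a)=1-\delta+\delta a$ and both inequalities are equalities.
\end{lem}

\begin{proof}
The case $T=\infty$ is a direct calculation. Let $T<\infty$. Then $L(a)=1/P(z)$, where $z=\delta(1-a)$ and $P(z)=\sum_{i=0}^{T-1}z^i$. So $L$ is increasing, and it is convex if $2P'^2-PP''\geq0$ for $z\geq0$. The coefficient of $z^{\ell-2}$ in this polynomial is the sum of
\[
2ij-\frac{i(i-1)+j(j-1)}2=3ij-\frac{\ell(\ell-1)}2
\]
over pairs with $i+j=\ell$ and $0\leq i,j\leq T-1$. Without the upper bound on $i$ and $j$ the sum is zero, because $\sum_{i=0}^\ell i(\ell-i)=(\ell-1)\ell(\ell+1)/6$. The upper bound removes the pairs with the smallest products $ij$. Hence every coefficient is nonnegative.

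By convexity, $L-aL'$ is nonincreasing. It equals $1/\Lambda$ at $0$ and $1-\delta$ at $1$. This gives the claims about $Y$, and $X'=Y/L>0$. Convexity also gives $L(a)\leq(1-a)/\Lambda+a$. Multiplying by $\Lambda N$ yields $\Lambda\leq N+(\Lambda-1)X$, which is the second inequality.
\end{proof}

Given $F$, let $S(a)=\int_0^aF^{-1}(x)\,dx$, where $F^{-1}$ is the quantile function. The function $S$ is convex. A rule that accepts prices below $r$ and rejects prices above $r$ can have acceptance probability $a$ if and only if $F(r-)\leq a\leq F(r)$. This holds if and only if $a$ maximizes $rx-S(x)$ over $x\in[0,1]$, and the rule's expected payment is then $S(a)$.

\begin{lem}\label{L:resp}
Fix $F$. If $q$ satisfies condition (i), then $s(v)=S(a(v))$ and $a(v)$ solves
\begin{equation}\label{E:plan}
u(v)=\max_{x\in[0,1]}\frac{vx-S(x)}{L(x)}.
\end{equation}
Conversely, any selection of maximizers comes from a strategy satisfying (i). For any such strategy, $a$ is nondecreasing, $(1-\delta)v\leq r(v)\leq v$, and
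\begin{equation}\label{E:slope}
0\leq r(v')-r(v)\leq\int_v^{v'}y(x)\,dx\qquad\text{for }v<v'.
\end{equation}
The last inequality is an equality if $T=\infty$ or $a(v)=a(v')$.
\end{lem}

\begin{proof}
Suppose (i) holds, and fix $v$. Then $s=S(a)\leq ra$. Let $u=(va-s)/L(a)$, so that
\begin{equation}\label{E:ru}
r=v-L'(a)u.
\end{equation}
We have $v-r=\theta(a)(va-s)\geq a\theta(a)(v-r)$. Since $Y>0$, it follows that $r\leq v$ and $u\geq0$. Equation \eqref{E:rb} gives $r\geq(1-\delta)v$. Since $L$ is convex, for every $x$,
\[
vx-S(x)-uL(x)\leq rx-S(x)-uL(a)+uaL'(a).
\]
The right side is maximized at $x=a$, where it is zero. So $a$ solves \eqref{E:plan}.

Conversely, let $a$ solve \eqref{E:plan} with value $u\geq0$, and define $r$ by \eqref{E:ru}. Then $a$ maximizes $vx-S(x)-uL(x)$. The concave function $rx-S(x)$ has the same one-sided derivatives at $a$, so $a$ maximizes it as well. Hence the rule with threshold $r$, with ties broken so as to give acceptance probability $a$, satisfies (i).

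The objective in \eqref{E:plan} is $vX(x)-S(x)N(x)$, and $X$ is strictly increasing. So every selection $a$ is nondecreasing, and $u(v')-u(v)=\int_v^{v'}X(a(x))\,dx$. Since $L'$ is nondecreasing and $u\geq0$,
\[
L'(a(v'))u(v')-L'(a(v))u(v)\geq L'(a(v'))\big(u(v')-u(v)\big)\geq\int_v^{v'}(1-y(x))\,dx.
\]
With \eqref{E:ru}, this gives the upper bound in \eqref{E:slope}. Equality holds when $L'(a(\cdot))$ is constant on $[v,v']$, which covers both stated cases. In particular the lower bound holds if $a(v)=a(v')$. If $a(v)<a(v')$, then $F(r(v)-)\leq a(v)<a(v')\leq F(r(v'))$, so $r(v)\leq r(v')$.
\end{proof}

For a pair satisfying (i) and $p\geq0$, define
\[
\Hl(p)=\int_{\{r(v)>p\}}n(v)(p-b(v))\,dG,\qquad \Hu(p)=\int_{\{r(v)\geq p\}}n(v)(p-b(v))\,dG.
\]
Because $r-b=wy>0$ on $(0,1]$, we have $\Hl\leq H\leq\Hu$ on $[0,1]$, and $\Hu$ is upper semicontinuous. Also $\Hl(p')\to\Hu(p)$ as $p'\uparrow p$, $\Hl(0)=\Hu(0)$, and $\Hu(p)=0$ for $p>1$. Therefore
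\begin{equation}\label{E:sup}
\sup_{[0,1)}\Hl=\sup_{[0,1]}H=\sup_{[0,1]}\Hu.
\end{equation}

\begin{lem}\label{L:limit}
Fix $\delta$. Let $(F_j,q_j)$ satisfy condition (i) at horizon $T_j$, where either $T_j=T$ for all $j$ or $T_j\to T=\infty$. Suppose that $F_j\to F$ weakly, and that for each $p\in[0,1)$ there are prices $p_j\to p$ with $H_j(p_j)\leq\int H_j\,dF_j$. Then $F$ is part of an MBE at horizon $T$.
\end{lem}

\begin{proof}
By Helly's theorem, pass to a subsequence along which $a_j\to a$ pointwise. The functions $S_j$, $L_j$, and $L_j'$ converge uniformly to $S$, $L$, and $L'$. So $a(v)$ solves \eqref{E:plan} for every $v$, and Lemma \ref{L:resp} supplies a corresponding $q$ that satisfies (i). The functions $s_j,n_j,r_j,b_j$ converge pointwise and boundedly on $[0,1]$ to $s,n,r,b$. Thus
\[
\int H_j\,dF_j=\int n_j(s_j-a_jb_j)\,dG\to\int H\,dF.
\]
Fix $p\in[0,1)$. Types with $r(v)>p$ eventually accept $p_j$, and types with $r(v)<p$ eventually reject it. For types with $r(v)=p$, the margin $p_j-b_j(v)$ has a nonnegative limit. By Fatou's lemma, $\Hl(p)\leq\liminf H_j(p_j)\leq\int H\,dF$. Equation \eqref{E:sup} now gives $\sup H\leq\int H\,dF$, which is condition (ii).
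\end{proof}

\begin{lem}\label{L:exist}
An MBE exists for every $2\leq T\leq\infty$.
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$. For a distribution $\nu$ on $[0,1-\eta]$, let $F_\nu$ be its convolution with the uniform distribution on $[0,\eta]$. As $F_\nu$ has no atoms, the associated $S$ is strictly convex. The solutions of \eqref{E:plan} maximize the strictly concave function $vx-S(x)-u(v)L(x)$, so the solution is unique. It is therefore weakly continuous in $\nu$ for each $v$, and so are $n(v)$, $r(v)$, and $b(v)$. Let $H_\nu$ be the resulting function \eqref{E:H}, with ties accepted. By dominated convergence,
\[
J(\nu,p)=\frac1\eta\int_p^{p+\eta}H_\nu(x)\,dx=\frac1\eta\int n(v)\int_p^{p+\eta}\mathbf 1\{x\leq r(v)\}(x-b(v))\,dx\,dG(v)
\]
is jointly continuous. The correspondence that sends $\nu$ to the distributions on $\arg\max_{p\in[0,1-\eta]}J(\nu,p)$ has a closed graph and nonempty convex values. Its domain is convex and weakly compact, so it has a fixed point $\nu$ \citep{glicksberg}.

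At the fixed point, $\int H_\nu\,dF_\nu=\max_pJ(\nu,p)$. Hence every interval $[p,p+\eta]\subseteq[0,1]$ contains a price at which $H_\nu\leq\int H_\nu\,dF_\nu$. Let $\eta\to0$ along a sequence for which $F_\nu$ converges, and apply Lemma \ref{L:limit}.
\end{proof}

\begin{lem}\label{L:cutoff}
Fix an MBE and let $H^*=\max H$. Then $H^*>0$. After changing $q$ for a $G$-null set of types, without changing $F$ or $r$, we may take $a$ to be right-continuous. Let $K$ be the closed set of points at which $a$ is not locally constant. Then $a=0$ near zero, $a=1$ for large $v$, and
\[
h(k)=\int_{[k,1]}n(v)(r(k)-b(v))\,dG(v)
\]
satisfies $h\leq H^*$ on $[0,\infty)$, with equality on $K$.
\end{lem}

\begin{proof}
By \eqref{E:sup} and upper semicontinuity, $\Hu\leq H^*$ on $[0,1]$, with equality on $\supp F$. Let $\bar v=\max\supp G$ and take $p$ slightly below $r(\bar v)$. As $r$ is continuous, the types $v\leq\bar v$ with $r(v)\geq p$ have positive probability. They satisfy $v\geq p$, so $p-b(v)\geq p-r(\bar v)+(1-\delta)w_p>0$. Hence $H^*>0$. Since $b\geq0$, we have $\Hu(0)\leq0$, and so $0\notin\supp F$. The bounds $(1-\delta)v\leq r(v)\leq v$ now show that $a=0$ near zero and $a=1$ for large $v$.

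At each of the countably many atoms $p$ of $F$, we have $H(p)=\Hu(p)$. So $G$-almost every type with $r(v)=p$ accepts $p$ for sure. Thus $a(v)=F(r(v))$ for $G$-almost every $v$. For these types $a(v+)=a(v)$, because $a\leq F\circ r$ and $F\circ r$ is right-continuous. For any type, $a(v+)$ also solves \eqref{E:plan}, and it gives the same reservation price by \eqref{E:ru} and the continuity of $r$. So we may replace $a(v)$ by $a(v+)$.

If $v<k$ and $r(v)=r(k)$, the equality case of \eqref{E:slope} shows that $a(v)<a(k)\leq F(r(v))$. Such types form a $G$-null set, so $h(k)=\Hu(r(k))\leq H^*$. Finally, if $r(k)\notin\supp F$, then $F$ is constant near $r(k)$ and $a$ is constant near $k$. Hence $k\in K$ implies $r(k)\in\supp F$ and $h(k)=H^*$.
\end{proof}

From now on I use the right-continuous version of $a$. The next lemma is the rigorous form of Equation \eqref{E:static}. Define
\[
\Delta=H^*-h,\qquad B=\pi+\frac{\Delta}{yn},\qquad \lambda(k)=D(k)-\frac{M(k)}{n(k)}=\int\left(1-\frac{n(v)}{n(k)}\right)^{+}dG(v).
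\]
The last equality holds because $n$ is nonincreasing. It shows that $\lambda$ is nonnegative, nonincreasing, right-continuous, and locally constant off $K$.

\begin{lem}\label{L:static}
In every MBE, $\min\{v:a(v)=1\}=k^*$ and $R\leq\pi^*$. If $T=\infty$, then $R+\Delta/y\equiv\pi^*$, and $B$ is a concave majorant of $\pi$ that has right derivative $\lambda$ and equals $\pi$ on $K$.
\end{lem}

\begin{proof}
The functions $h$, $R$, and $\pi$ are left-continuous and locally of bounded variation. Since $r$ is continuous and $r-b=wy$, their Stieltjes measures are
\[
dh=M\,dr-wyn\,dG,\qquad dR=M\,dk-wn\,dG,\qquad d\pi=D\,dk-w\,dG.
\]
Let $z$ be either $1/y$ or $1/(yn)$. It is right-continuous, of bounded variation, and locally constant off $K$. Integration by parts gives, for $0<k<k'$,
\[
\Delta(k')z(k'-)-\Delta(k)z(k-)=\int_{[k,k')}z\,d\Delta+\int_{[k,k')}\Delta\,dz.
\]
By Lemma \ref{L:cutoff}, $\Delta\geq0$ and $\Delta=0$ on $K$. So the last integral vanishes, and the left limits of $z$ can be replaced by its values. That is, $d(\Delta z)=-z\,dh$.

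Let $d\rho=dk-dr/y$. By \eqref{E:slope}, $\rho$ is a nonnegative, absolutely continuous measure. Substitution gives
\begin{equation}\label{E:key}
d\left(R+\frac\Delta y\right)=M\,d\rho,\qquad dB=\lambda\,dk+\frac Mn\,d\rho.
\end{equation}

Let $\bar k=\min\{v:a(v)=1\}$. Then $\bar k\in K$, so $h(\bar k)=H^*>0$, which forces $D(\bar k)>0$. Hence $\lambda>0$ below $\bar k$. On $[\bar k,\infty)$ both $\lambda$ and $\rho$ vanish. By \eqref{E:key}, $B$ is strictly increasing up to $\bar k$ and constant afterward. Since $B\geq\pi$ with equality on $K$, the lowest maximizer of $\pi$ is $\bar k$. So $\bar k=k^*$.

Likewise, $R+\Delta/y$ is nondecreasing, and it is constant on $[k^*,\infty)$. Its value at $k^*$ is $R(k^*)=\pi^*$, because $n=1$ from $k^*$ on. Thus $R\leq\pi^*$. If $T=\infty$, then $\rho=0$ everywhere, and the remaining claims follow from \eqref{E:key}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:char}]
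By Lemma \ref{L:exist}, an MBE exists. Take any MBE. I show that its weight function $n$ satisfies \eqref{E:char}. By Lemma \ref{L:static}, $n=1$ on $[k^*,\infty)$ and $\max K=k^*$. Let $k_0=\min K>0$, so that $n=\Lambda$ below $k_0$.

Since $B$ is a concave majorant of $\pi$, we have $\hat\pi\leq B$, with equality on $K$. On each interval of $[k_0,k^*]\setminus K$, the function $B$ is affine and agrees with the concave function $\hat\pi$ at both ends. So $\hat\pi=B$ on $[k_0,k^*]$, and $\hat\pi'=\lambda$ on $[k_0,k^*)$. On $[0,k_0]$, $B$ is affine, so for $0<k<k_0$,
\begin{equation}\label{E:below}
\hat\pi'(k)\geq\frac{\hat\pi(k_0)-\hat\pi(k)}{k_0-k}\geq\frac{B(k_0)-B(k)}{k_0-k}=\lambda(k).
\end{equation}
Type $k$ contributes nothing to the integral defining $\lambda(k)$, so $\lambda(k)=1-G(k)-M(k+)/n(k)$. Therefore, for $0<k<k^*$,
\[
\frac1{n(k)}\geq\frac{m(k)}{M(k+)}\ \text{ with equality if }k\geq k_0,\qquad
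\frac1{n(k)}\geq1-\delta\ \text{ with equality if }k<k_0.
\]
This is Equation \eqref{E:char}.

Now let $n_1$ and $n_2$ be two functions as in the statement. The integrals in \eqref{E:char} are at least $D(k^*)>0$, and $m\leq1$ because $\hat\pi$ is nondecreasing. Where $m\leq0$, both functions equal $\Lambda$. Hence, with $C=\Lambda^2/D(k^*)^2$,
\[
|n_1(k)-n_2(k)|\leq C\int_{(k,1]}|n_1-n_2|\,dG\qquad\text{for all }k>0.
\]
The probability that $j$ independent draws from $G$ are strictly increasing is at most $1/j!$. Iterating $j$ times therefore gives $|n_1-n_2|\leq\Lambda C^j/j!$, so $n_1=n_2$.

The formula for $r$ follows from $r(0)=0$, $y=(1-\delta)n$, and equality in \eqref{E:slope}. In particular, $r$ is an increasing bijection of $[0,\infty)$. For $v'>v$ we have $a(v)\leq F(r(v))\leq F(r(v')-)\leq a(v')$, so $F(r(v))=a(v)$ by right-continuity. Since $1/n=1-\delta+\delta a$, this is the formula for $F$.
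\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:closed}]
(i) Let $\psi(k)=\hat\pi(k)-k\hat\pi'(k)$. With private values, Lemma \ref{L:static} gives $\Delta/y=\pi^*-kM$, and so
\[
B(k)=kD(k)+\frac{\pi^*-kM(k)}{n(k)}=k\lambda(k)+\frac{\pi^*}{n(k)}.
\]
On $[k_0,k^*)$ this says $\pi^*/n=\psi$. Below $k_0$, the inequality $\hat\pi\leq B$ and \eqref{E:below} give $\psi\leq\pi^*/n=(1-\delta)\pi^*$.

(ii) Here $m=wg$. By the proof of Theorem \ref{T:char}, $n\leq M/(wg)$, and hence $-M'\leq M/w$ almost everywhere. Integrating gives $M(v)\leq D(k^*)\exp\int_v^{k^*}dx/w(x)$. These are all equalities on $[k_0,k^*)$, and $n=\Lambda$ below $k_0$. The formula follows.

(iii) If $k^*=\vl$, then $\tau=1$ and $\pi^*=\vl$. Suppose $k^*>\vl$. By assumption there is $\eta>0$ with $\Pr(v<k)\geq\eta(k-\vl)$ on $[\vl,1]$. So $\pi(k)\leq\min\{k,\,k-\eta\vl(k-\vl)\}$ on $[0,1]$, with equality on $[0,\vl]$. It follows that $\psi=0$ below $\vl$ and $\psi(\vl)\geq\eta\vl^2$. Also, $\psi$ is nondecreasing by concavity.

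By part (i), for $\delta$ near one the restriction of $n$ to $[\vl,1]$ is bounded and independent of $\delta$, and $n$ jumps at $\vl$. Thus $\vl\in K$, and Lemma \ref{L:static} gives $\int n\,dG=\pi^*/\vl$. Finally, $E[\tau\mid v]=1/a(v)=\delta n(v)/(1-(1-\delta)n(v))$ converges to $n(v)$ uniformly on $[\vl,1]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:coase}]
Existence is Lemma \ref{L:exist}. Part (i) and the bound $R\leq\pi^*$ are in Lemma \ref{L:static}. Under private values $R(k)=kM(k)$, so $M(k)\leq\pi^*/k$.

For general $c$, we have $M(k)\leq1$ when $k\geq k^*$. For $k<k^*$, substitute $k-c(v)=w(v)-(v-k)$ in the inequality $R(k)\leq R(k^*)$ to obtain
\[
\int_{[k,k^*)}wn\,dG\leq\int_{[k,1]}\big(\min\{v,k^*\}-k\big)n(v)\,dG(v)=\int_k^{k^*}M(x)\,dx.
\]
Hence $M(k')\leq1+w_k^{-1}\int_{k'}^{k^*}M(x)\,dx$ for all $k'\in[k,k^*]$. Gronwall's inequality gives $M(k)\leq\exp(1/w_k)$, which completes (ii).

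For (iii), let $p_0=\min\supp F$. Since $s\geq p_0a$, Equation \eqref{E:rb} gives $r(v)\geq p_0+(1-\delta)(v-p_0)$ for $v\geq p_0$. If $p_0<\vl$, then $\Hu$ is strictly increasing just to the right of $p_0$, which contradicts $\Hu(p_0)=H^*$. So all offers are at least $\vl$.

Since $a(k^*)=1$, no offer exceeds $r(k^*)$. Fix $k>\vl$ and choose $k'\in(0,1]$ with $k'<k$ and $\Pr(k'\leq v\leq k)>0$. As $n$ is nonincreasing, $n(k)\Pr(k'\leq v\leq k)\leq M(k')$. By \eqref{E:slope} and \eqref{E:ineq},
\[
r(k^*)\leq\int_0^1y(x)\,dx\leq k+\frac{n(k)}\Lambda\leq k+\frac{\exp(1/w_{k'})}{\Lambda\Pr(k'\leq v\leq k)}.
\]
Let $\Lambda\to\infty$ and then $k\downarrow\vl$. This shows that the highest offer converges to $\vl$.

Next, for any $k\in(0,1]$, \eqref{E:ineq} gives
\[
1-E[\delta^{\tau-1}]\leq\Pr(v<k)+\frac{\exp(1/w_k)}{\Lambda-1}.
\]
Let $\Lambda\to\infty$ and then $k\downarrow0$, to obtain $E[\delta^{\tau-1}]\to1$. The limit of profit follows from the limits of prices and of $\delta^{\tau-1}$.
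\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:loss}]
By \eqref{E:ineq} and Theorem \ref{T:coase}(i), the loss is at most
\[
\frac1{\Lambda-1}\int v(n(v)-1)\,dG=\frac1{\Lambda-1}\int_0^{k^*}\big(M(k)-D(k)\big)\,dk.
\]
Since $M(k)\leq\min\{\Lambda,\pi^*/k\}$, we have $\int_0^{k^*}M\leq\pi^*+\pi^*\log(\Lambda k^*/\pi^*)$. Also $\int_0^{k^*}D\geq k^*D(k^*)=\pi^*$. This gives the first bound. The second follows because $k^*\leq1$ and $x\log(\Lambda/x)$ is increasing on $(0,1]$ when $\Lambda\geq e$.

For sharpness, let $T=\infty$, $\epsilon=1-\delta$, and $\ell=\epsilon\log(1/\epsilon)$. Give $G$ an atom of size $A$ at $1$ and density $A\epsilon/v^2$ on $[\ell,1)$, where $A=(1+\epsilon/\ell-\epsilon)^{-1}\to1$. Then $\pi(k)=\min\{k,A(\epsilon+\delta k)\}$ on $[0,1]$, so $k^*=1$ and $\pi^*=A$. By Corollary \ref{C:closed}(i), no type below $1$ ever trades. The loss is $A\epsilon\log(1/\ell)$, which is asymptotic to $\epsilon\log(1/\epsilon)$.
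\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:exante}]
The derivative of $\Pi$ at $F$ in the direction $\tilde F-F$ is
\[
\int n\big[(\tilde s-s)-b(\tilde a-a)\big]dG=\int H\,d(\tilde F-F).
\]
If $F$ maximizes $\Pi$, taking $\tilde F$ degenerate gives $H(p)\leq\int H\,dF$ for every $p$. So an ex-ante equilibrium is an MBE.

(i) Fix an MBE. Let $\overline\Pi(\tilde F)$ be the profit from $\tilde F$ when each type accepts exactly the prices $p\leq r(v)$. Profit from type $v$ is $\tilde s/(1-\delta+\delta\tilde a)$, and $\tilde s\leq r(v)\tilde a$. Accepting more often at the price $r(v)$ therefore raises it. So $\Pi\leq\overline\Pi$. Equality holds at $F$, since ties are almost surely accepted there by the proof of Lemma \ref{L:cutoff}.

Write $\tilde Z=1-\delta+\delta\tilde F$ and $Z=1-\delta+\delta F$. Integration by parts gives
\begin{equation}\label{E:gp}
\delta\,\overline\Pi(\tilde F)=\int\left[r(v)-\int_0^{r(v)}\frac{\tilde Z(p)}{\tilde Z(r(v))}\,dp\right]dG(v).
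\end{equation}
For $\eta\in[0,1]$, let $Z_\eta=Z^{1-\eta}\tilde Z^\eta$. This function is nondecreasing and right-continuous, takes values in $[1-\delta,1]$, and equals $1$ at $p=1$. So it corresponds to an offer distribution $F_\eta$. Each ratio $Z_\eta(p)/Z_\eta(r(v))$ is exponential in $\eta$, so \eqref{E:gp} shows that $\overline\Pi(F_\eta)$ is concave in $\eta$.

Since $\sup|F_\eta-F|=O(\eta)$, acceptance probabilities and payments change by $O(\eta)$ uniformly in $v$. A Taylor expansion gives
\[
\overline\Pi(F_\eta)-\overline\Pi(F)=\int\Hu\,d(F_\eta-F)+O(\eta^2).
\]
The integral is nonpositive, because $\Hu$ is maximized on $\supp F$. The concave function $\overline\Pi(F_\eta)$ thus has a nonpositive right derivative at zero. Hence $\Pi(\tilde F)\leq\overline\Pi(\tilde F)\leq\overline\Pi(F)=\Pi(F)$.

(ii) If no such $\Lambda_0$ existed for the claim about profit, there would be a sequence of MBE with $\Lambda\to\infty$ and nonnegative profit, contrary to Theorem \ref{T:coase}(iii). Always offering $p=1$ earns at least zero against any $q$. So for $\Lambda\geq\Lambda_0$ no MBE is an ex-ante equilibrium, and by the first paragraph no ex-ante equilibrium exists.
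\end{proof}

\begin{proof}[\bf Calculations for Example \ref{ex:power}]
Here $\pi(k)=k-k^{\alpha+1}$ is concave, $\psi(v)=\alpha v^{\alpha+1}$, and $\pi^*=\alpha(k^*)^{\alpha+1}$. Corollary \ref{C:closed}(i) gives $n$, with $k_0=k^*\epsilon^{1/(\alpha+1)}$. Since $\theta=\delta N$, profit equals $\delta^{-1}\int b\,dG$. From $b=r-vy$ and \eqref{E:rF}, $b=0$ below $k_0$, and
\[
b(v)=\frac{\alpha+1}{\alpha}\,k_0\left[1-\left(\frac{k_0}{\min\{v,k^*\}}\right)^{\alpha}\right]\qquad\text{for }v\geq k_0.
\]
Bounded convergence gives the leading term of profit. The deadweight loss is exactly $(\epsilon/\delta)\int v(n-1)\,dG=\pi^*\epsilon\log(1/\epsilon)/(\delta(\alpha+1))$.

In the equilibrium of \citet{st}, the cutoff in period $t$ is $\gamma^t$ and the price is $\gamma^t\epsilon/(1-\delta\gamma)$, where $\gamma\in(0,1)$ solves $(\alpha+1)\gamma^\alpha-\delta\alpha\gamma^{\alpha+1}=1$. Summing geometric series, profit and deadweight loss are
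\[
\frac{\alpha}{\alpha+1}\cdot\frac{\epsilon\gamma}{1-\delta\gamma}\qquad\text{and}\qquad\frac{\alpha}{\alpha+1}\cdot\frac{\epsilon\gamma^{\alpha+1}}{1-\delta\gamma^{\alpha+1}}.
\]
The equation for $\gamma$ can be written $1-(\alpha+1)\gamma^\alpha+\alpha\gamma^{\alpha+1}=\epsilon\alpha\gamma^{\alpha+1}$. Its left side is positive for $\gamma<1$ and asymptotic to $\alpha(\alpha+1)(1-\gamma)^2/2$ as $\gamma\to1$. So $1-\gamma\sim\sqrt{2\epsilon/(\alpha+1)}$, which gives the second column of the table.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P:recall}]
Future offers are independent draws from $F$ after every history. The respondent's optimal continuation value is therefore the unique solution of $W=\int\max\{v-p,\delta W\}\,dF(p)$. A strategy is sequentially rational exactly when it always accepts below $v-\delta W$ and rejects above. For a strategy satisfying condition (i), Equation \eqref{E:ru} reads $r=v-\delta u$, so $u$ solves the same equation and $u=W$. Hence the sequentially rational strategies are those with thresholds $r(v)$, and the MBE remains an equilibrium.

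Such a strategy can depend on history only at ties. If ties are accepted, it is stationary. If $G$ has no atoms, ties have probability zero both on the path and after any deviation, because $r$ is strictly increasing. The proposer's objective is then the same as against the stationary strategy that accepts ties. In either case Theorem \ref{T:char} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P:long}]
By Lemma \ref{L:limit} with $p_j=p$, every weak limit point of $(F_T)$ is part of an MBE for $T=\infty$. Theorem \ref{T:char} leaves only one possible limit point, and the set of distributions on $[0,1]$ is weakly compact.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Aumann et al.(1997)]{ahp} Aumann, R. J., S. Hart, and M. Perry (1997): ``The Absent-Minded Driver,'' \textit{Games and Economic Behavior}, 20, 102--116.

\bibitem[Ausubel and Deneckere(1989)]{ad} Ausubel, L. M. and R. J. Deneckere (1989): ``Reputation in Bargaining and Durable Goods Monopoly,'' \textit{Econometrica}, 57, 511--531.

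\bibitem[Bergemann et al.(2015)]{bbm} Bergemann, D., B. Brooks, and S. Morris (2015): ``The Limits of Price Discrimination,'' \textit{American Economic Review}, 105, 921--957.

\bibitem[Coase(1972)]{coase} Coase, R. H. (1972): ``Durability and Monopoly,'' \textit{Journal of Law and Economics}, 15, 143--149.

\bibitem[Deneckere and Liang(2006)]{dl} Deneckere, R. and M.-Y. Liang (2006): ``Bargaining with Interdependent Values,'' \textit{Econometrica}, 74, 1309--1364.

\bibitem[Duffin et al.(1967)]{dpz} Duffin, R. J., E. L. Peterson, and C. Zener (1967): \textit{Geometric Programming}, Wiley.

\bibitem[Fuchs and Skrzypacz(2013)]{fs} Fuchs, W. and A. Skrzypacz (2013): ``Bargaining with Deadlines and Private Information,'' \textit{American Economic Journal: Microeconomics}, 5(4), 219--243.

\bibitem[Fudenberg et al.(1985)]{flt} Fudenberg, D., D. Levine, and J. Tirole (1985): ``Infinite-Horizon Models of Bargaining with One-Sided Incomplete Information,'' in \textit{Game-Theoretic Models of Bargaining}, ed. A. Roth, Cambridge University Press, 73--98.

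\bibitem[Glicksberg(1952)]{glicksberg} Glicksberg, I. L. (1952): ``A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points,'' \textit{Proceedings of the American Mathematical Society}, 3, 170--174.

\bibitem[Gul et al.(1986)]{gsw} Gul, F., H. Sonnenschein, and R. Wilson (1986): ``Foundations of Dynamic Monopoly and the Coase Conjecture,'' \textit{Journal of Economic Theory}, 39, 155--190.

\bibitem[Kim(2017)]{kim} Kim, K. (2017): ``Information about Sellers' Past Behavior in the Market for Lemons,'' \textit{Journal of Economic Theory}, 169, 365--399.

\bibitem[Lambert et al.(2019)]{lms} Lambert, N. S., A. Marple, and Y. Shoham (2019): ``On Equilibria in Games with Imperfect Recall,'' \textit{Games and Economic Behavior}, 113, 164--185.

\bibitem[Lauermann and Wolinsky(2016)]{lw} Lauermann, S. and A. Wolinsky (2016): ``Search with Adverse Selection,'' \textit{Econometrica}, 84, 243--315.

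\bibitem[Myerson(1981)]{myerson} Myerson, R. B. (1981): ``Optimal Auction Design,'' \textit{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Piccione and Rubinstein(1997)]{pr} Piccione, M. and A. Rubinstein (1997): ``On the Interpretation of Decision Problems with Imperfect Recall,'' \textit{Games and Economic Behavior}, 20, 3--24.

\bibitem[Roesler and Szentes(2017)]{rs} Roesler, A.-K. and B. Szentes (2017): ``Buyer-Optimal Learning and Monopoly Pricing,'' \textit{American Economic Review}, 107, 2072--2080.

\bibitem[Schlegel and Sun(2025)]{schlegelsun} Schlegel, C. and X. Sun (2025): ``Conditional Recall,'' arXiv:2510.21904.

\bibitem[Sobel and Takahashi(1983)]{st} Sobel, J. and I. Takahashi (1983): ``A Multistage Model of Bargaining,'' \textit{Review of Economic Studies}, 50, 411--426.

\bibitem[Tewolde et al.(2024)]{tewolde} Tewolde, E., B. H. Zhang, C. Oesterheld, M. Zampetakis, T. Sandholm, P. W. Goldberg, and V. Conitzer (2024): ``Imperfect-Recall Games: Equilibrium Concepts and Their Complexity,'' \textit{Proceedings of IJCAI 2024}, arXiv:2406.15970.

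\bibitem[Wichardt(2008)]{wichardt} Wichardt, P. C. (2008): ``Existence of Nash Equilibria in Finite Extensive Form Games with Imperfect Recall: A Counterexample,'' \textit{Games and Economic Behavior}, 63, 366--369.

\bibitem[Wittbrodt(2025)]{wittbrodt} Wittbrodt, C. (2025): ``Bargaining with Absentmindedness,'' arXiv:2509.05828, revised September 2026.

\bibitem[Zhu(2012)]{zhu} Zhu, H. (2012): ``Finding a Good Price in Opaque Over-the-Counter Markets,'' \textit{Review of Financial Studies}, 25, 1255--1285.

\end{thebibliography}

\end{document}
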